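# Polynomial-Time Online Bayesian Persuasion with Circuit-Sampled Schemes and Exact Receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion, a sender repeatedly faces receivers whose types an oblivious adversary picks from a known list. Castiglioni, Celli, Marchesi, and Gatti showed that an efficient sender cannot guarantee any nontrivial regret bound, and the known no-regret algorithms for general instances take exponential time. We show that this barrier depends on writing signaling schemes as tables of probabilities. Suppose that the sender may commit to a randomized circuit, and that receivers best respond exactly, breaking ties in the sender's favor and then by index. We give an algorithm that observes only the receivers' actions, runs in time polynomial in the instance length $L$ and the horizon $T$, and has average regret $\mathrm{poly}(L,\log T)/\sqrt T$ on every instance. It works by making the receivers' actions answer SAT queries. We also prove two limits. Unless the polynomial hierarchy collapses, the barrier returns if the sender sees types instead of actions. It also returns if receivers follow a logit rule of polynomial precision and the sender records only logarithmically many bits of each signal.

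## 1 Introduction

In Bayesian persuasion [18], an informed sender commits to a way of disclosing information, and a receiver acts on her posterior belief. Castiglioni et al. [9] removed the assumption that the sender knows the receiver's payoffs. In their model the receiver's type changes adversarially, and the sender competes with the best fixed signaling scheme.

They found that the obstacle to learning is computational. Vanishing regret is attainable, but the offline problem is NP-hard to approximate within any additive $\alpha<1$. Later work improved the regret [5], and obtained efficient algorithms by having receivers report their types [5, 10]. We ask whether the sender can be efficient without such reports.

To transfer hardness from the offline problem, one has to evaluate the schemes that the learner outputs. This is easy when a scheme is a table. However, a sender can also commit to a program that generates the signal. Such a program may be easy to run even though its posteriors are hard to compute. A Bayesian receiver acts on those posteriors by assumption, and the sender sees the result.

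**Original contributions.** Our main result, Theorem 2, is a polynomial-time algorithm with average regret $\mathrm{poly}(L,\log T)/\sqrt T$ under partial feedback. It assumes circuit-sampled schemes and exact receivers with the tie-breaking rule above. It places no restriction on the numbers of states, actions, or types, on the prior, or on the payoffs. Up to logarithms, its dependence on $T$ is the optimal one, previously attained in exponential time [5].

Extracting a SAT answer from one known receiver is simple (Section 2.2). Doing so online raises three difficulties.

1. The sender does not know which type is answering, and the answers of different types might cancel. We construct queries for which they never do.
2. The adversary can send receivers who hardly ever react. We show that a type's influence on the answer is proportional, up to polynomial factors, to a bound on what the sender can lose against it.
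3. Queries consume rounds. We design a bandit learner that asks for help at random times, rarely enough to keep the $1/\sqrt T$ rate.

The hard computation is moved to the receivers, so the theorem describes the standard model of rationality and is not a practical method. Theorem 1 identifies what it depends on. Unless $\mathsf{NP}\subseteq\mathsf{coAM}$, circuits do not help a sender who sees types but not actions. Under the same assumption, they do not help against logit receivers when the sender keeps only a short record of each signal. In particular, *partial* feedback permits efficient learning on instances where *full information* feedback does not.

**Related works.** With partial feedback, average regret of order $T^{-1/5}$ was proved in [9] and improved to $T^{-1/2}$, up to logarithms, by Bernasconi et al. [5]. Both algorithms take exponential time in general. We use the reduction in [5] to a linear bandit over payoff vectors. Dughmi and Xu [11] represent schemes by algorithms in order to handle very large state spaces.

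The closest conceptual precedent is the rational proofs of Azar and Micali [4], where a verifier pays a reward-maximizing prover to reveal values of $\#\mathsf P$ functions. Hązła et al. [16] use the actions of Bayesian agents as computational gadgets in hardness proofs. In both works the designer chooses the agents' incentives. Our sender makes no payments, does not choose the payoffs, and does not know whom she faces.

The learner combines barycentric spanners [3], exploration along a Dikin ellipsoid [1], and the entropic barrier [8]. Randomly timed lazy updates go back to Kalai and Vempala [17]. The hardness proof adapts two known techniques: checking one-sided claims against a known average [6], and randomized rounding of adaptive answers [19].

## 2 Preliminaries

### 2.1 The game

There is a set $\Theta$ of $d$ states with a full-support prior $\mu$, a set $\mathcal A$ of $m$ actions, and a set $\mathcal K$ of $n$ types. The sender's payoffs are $u^{\mathsf s}_\theta(a)\in[0,1]$, and those of type $k$ are $u^k_\theta(a)\in[0,1]$. These data are rational, are known to the sender, and have total bit length $L$.

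A scheme $\phi$ sends signal $s$ in state $\theta$ with probability $\phi_\theta(s)$. The signal induces the posterior $\xi_\theta\propto\mu_\theta\phi_\theta(s)$. Let $\succ_\xi$ order the actions by decreasing $\xi\cdot u^{\mathsf s}(a)$, with ties going to the smaller index. An **exact receiver** of type $k$ plays $b^k(\xi)$, the $\succ_\xi$-first maximizer of $\xi\cdot u^k(a)$. We write $u^{\mathsf s}(\phi,k)$ for the sender's expected payoff.

An **explicit scheme** is a table of rational probabilities. A **sampler** is a Boolean circuit that maps $\theta$ and a uniform integer from a specified range to a signal. Every explicit scheme is a sampler of polynomially related size.

### 2.2 Example

A defendant is guilty with probability $0.3$, and a judge convicts when her posterior on guilt is at least $1/2$. Given a Boolean formula $F$, the prosecutor commits to the following sampler. If the defendant is innocent, it sends signal 1 with probability $3/7$. If he is guilty, it draws a random assignment and sends signal 1 unless that assignment satisfies $F$.

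After signal 1, the posterior is $1/2$ if $F$ is unsatisfiable, and smaller otherwise. The verdict therefore decides $F$.

## 3 The online Bayesian persuasion framework with samplers

An adversary fixes types $k^1,\dots,k^T$ in advance, and the sender knows $T$. In round $t$ she commits to a sampler $\phi^t$. A fresh state is drawn, the signal is sent, and a receiver of type $k^t$ acts. The average regret is
$$R^T=\frac1T\left(\max_\phi\sum_{t}u^{\mathsf s}(\phi,k^t)-\mathbb E\sum_t u^{\mathsf s}(\phi^t,k^t)\right),$$
where the maximum is over all schemes.

The sender sees the state and her own signal. With **partial feedback** she also sees the action. With **full information feedback** she sees the type instead. For explicit schemes she can compute the action from the type, but for samplers this may be intractable.

An algorithm is **efficient** if it takes time $\mathrm{poly}(L,T)$ per round. It is **no-$\alpha$-regret** if $R^T\le\alpha+\mathrm{poly}(L)T^{-c}$ for some constant $c>0$.

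## 4 Hardness without actions or without exactness

A **logit receiver** of precision $\beta$ plays $a$ with probability proportional to $\exp(\beta\,\xi\cdot u^k(a))$. For such receivers, both terms of the regret are evaluated under this rule.

**Theorem 1.** *For every $0\le\alpha<1$ there is an $m$ such that, unless $\mathsf{NP}\subseteq\mathsf{coAM}$, instances with $m$ actions admit no efficient no-$\alpha$-regret algorithm using samplers in either of the following settings.*

*(a) Receivers are exact, and the sender has full information feedback.*

*(b) Receivers are logit with a fixed polynomial precision $\beta(L)\ge L^2$. The sender observes only the type, the state, the action, and the first $O(\log L)$ bits of the signal.*

The inclusion $\mathsf{NP}\subseteq\mathsf{coAM}$ would collapse the polynomial hierarchy [7]. Our reduction cannot evaluate the learner's samplers, so it uses an untrusted prover.

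**Lemma 1.** *Fix a prior and a sampler. Let $\psi(\theta,s,\xi)\in[0,1]$ be efficiently approximable, with a polynomial Lipschitz constant in $\xi$ for the $\ell_1$ norm. Let $\bar\psi$ be its expectation when $\xi$ is the posterior of $s$. For every inverse polynomial $\epsilon$, there is a constant-round public-coin protocol whose polynomial-time verifier either rejects or outputs a number, such that:*

- *with an honest prover, it rejects with probability at most $\epsilon$;*
- *with any prover, it outputs a number farther than $\epsilon$ from $\bar\psi$ with probability at most $\epsilon$.*

Both results are proved in Appendix A.

## 5 Receivers as a SAT oracle

From now on receivers are exact and feedback is partial. We assume $T\ge\max\{L,3\}$, since otherwise the claimed regret bound is trivial. Put $\kappa=\lceil4\ln T\rceil$.

A posterior $\xi$ can be induced with probability $p$ exactly when $p\xi\le\mu$ coordinatewise. Define the **influence** of type $k$ by
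$$\pi_k=\sup\{p:\ p\xi\le\mu\text{ for some }\xi\text{ with }b^k(\xi)\ne b^k(\mu)\},$$
with $\pi_k=0$ if there is no such $\xi$.

**Lemma 2.** *For all schemes $\phi,\phi'$ and all types $k$, we have $|u^{\mathsf s}(\phi,k)-u^{\mathsf s}(\phi',k)|\le2m\pi_k$.*

The regret accumulated on a set $I$ of rounds is thus at most its **stake**, $N(I)=2m\sum_{t\in I}\pi_{k^t}$. The next lemma rules out cancellation between types.

**Lemma 3.** *In polynomial time we can decide whether $\pi_k>0$. If so, we can also compute $p_k\ge\pi_k/2$, posteriors $\xi^k,\zeta^k$ with $p_k\xi^k\le\mu$ and $p_k\zeta^k\le\mu$, and a set $D_k\subseteq\mathcal A$, such that for every type $j$:*

*(i) $b^j$ is constant on the half-open segment $(\xi^k,\zeta^k]$;*

*(ii) $\mathbb I\{b^j(\zeta^k)\in D_k\}\ge\mathbb I\{b^j(\xi^k)\in D_k\}$, with strict inequality for $j=k$.*

**Probes.** For a formula $G$, the sampler $\mathrm{Probe}(k,G)$ draws a uniform assignment. It sets $y=\zeta^k$ if the assignment satisfies $G$, and $y=\xi^k$ otherwise. In state $\theta$ it then sends signal 1 with probability $p_ky_\theta/\mu_\theta$, and signal 0 otherwise.

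Signal 1 has probability $p_k$. Its posterior equals $\xi^k$ if $G$ is unsatisfiable, and lies in $(\xi^k,\zeta^k]$ otherwise. The probe's *outcome* is $Z=1$ if signal 1 is sent and the action is in $D_k$, and $Z=0$ otherwise. If $\pi_k=0$, the probe is uninformative and $Z=0$.

**Queries.** Our algorithm has two threads, and a fair coin assigns each round to one of them. A thread that queries a formula $F$ starts two counters $U,U'$ at zero. In each of its rounds it draws $k\in\mathcal K$ uniformly and takes one of these steps uniformly at random:

- play $\mathrm{Probe}(k,F)$, add $Z$ to $U$, and subtract $Z$ from $U'$;
- play $\mathrm{Probe}(k,\text{false})$ and subtract $Z$ from $U$;
- play $\mathrm{Probe}(k,\text{true})$ and add $Z$ to $U'$.

Let $\ell$ count the rounds of both threads since the query began. The query ends with "satisfiable" when $U>\kappa\sqrt\ell$, or with "unsatisfiable" when $U'>\kappa\sqrt\ell$.

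A **call** is a computation that makes at most $Q$ consecutive queries. A call may never finish, but it can only be slow while little is at stake.

**Lemma 4.** *Let $\Gamma=50mn\kappa\sqrt Q$. With probability $1-O(1/T)$, every answer returned is correct, and for every call and every $\ell$ up to its duration, its first $\ell$ rounds have stake at most $\Gamma\sqrt\ell$.*

The proofs are in Appendix B.

## 6 An efficient algorithm for the partial feedback setting

### 6.1 The payoff polytope

Some best scheme in hindsight uses at most $d$ posteriors, each a vertex of a best-response polytope, with weights forming a basic solution of the consistency constraints [9, Lemmas 1 and 6]. By Cramer's rule its bit length is bounded by a polynomial in $L$. Let $\mathcal W$ be the set of explicit schemes with at most $d$ signals that satisfy this bound, and let $\nu(\phi)=(u^{\mathsf s}(\phi,k))_{k\in\mathcal K}$.

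Let $r\le n$ be the affine dimension of $\nu(\mathcal W)$. If $r=0$, every member of $\mathcal W$ is optimal, and the algorithm plays one as soon as its first call reveals this. So assume $r\ge1$.

Choose $\phi_0,\dots,\phi_r\in\mathcal W$ to maximize $\det(B^\top B)$, where $B$ has columns $\nu(\phi_i)-\nu(\phi_0)$. Every $\phi\in\mathcal W$ then satisfies $\nu(\phi)=\nu(\phi_0)+Bx$ for some $x\in[-1,1]^r$, since otherwise exchanging a column would increase the determinant [3].

Let $P$ be the convex hull of these vectors $x$. It contains $0,e_1,\dots,e_r$, and hence a ball of radius $1/(2r)$. Membership of a rational point in $P$ has a short certificate: a lottery over at most $r+1$ schemes of $\mathcal W$. To *play* a point is to draw a scheme from such a lottery and commit to it.

Let $g_t\in[-1,1]^r$ be row $k^t$ of $B$. Playing $x$ in round $t$ earns $u^{\mathsf s}(\phi_0,k^t)+\langle g_t,x\rangle$ in expectation. By Lemma 2,
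$$|\langle g_t,x-x'\rangle|\le\min\{1,N(\{t\})\}\qquad\text{for }x,x'\in P.\tag{1}$$

Define $\Phi(\lambda)=\ln\int_Pe^{\langle\lambda,x\rangle}dx$. Its gradient $x(\lambda)$ and Hessian $\Sigma(\lambda)$ are the mean and covariance of the density on $P$ proportional to $e^{\langle\lambda,x\rangle}$. Write $\|w\|_\lambda=\sqrt{w^\top\Sigma(\lambda)w}$, and let $\|\cdot\|^*_\lambda$ be the dual norm.

**Lemma 5.** *The following hold for every $\lambda$.*

*(i) If $\delta=\|\lambda'-\lambda\|_\lambda\le1/4$, the norms at $\lambda$ and $\lambda'$ agree within a factor $1/(1-\delta)$. Moreover,*
$$\|x(\lambda')-x(\lambda)\|^*_\lambda\le2\delta,\qquad\Phi(\lambda')\le\Phi(\lambda)+\langle\lambda'-\lambda,x(\lambda)\rangle+\delta^2.$$

*(ii) If $\|w\|_\lambda^*<1$, then $x(\lambda)+w\in P$.*

*(iii) If $\|\lambda\|_\infty\le T$, then $\Sigma(\lambda)\succeq(48r^2T)^{-2}I$.*

*(iv) For $y\in P$, we have $\langle\lambda,y\rangle\le\Phi(\lambda)-\Phi(0)+1+r\ln(1+2\|\lambda\|_1)$.*

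### 6.2 The algorithm

Set
$$\varepsilon=\frac1{10^3r\kappa},\qquad\eta=\frac{\varepsilon}{10^2r^2\kappa\lceil\sqrt T\rceil}.$$
A **frame** at $\lambda$ consists of a point $c$ and a matrix $V=[v_1,\dots,v_r]$ such that
$$\|c-x(\lambda)\|^*_\lambda\le\varepsilon,\qquad\Sigma(\lambda)/16\preceq VV^\top\preceq\Sigma(\lambda)/4,$$
together with lotteries for the points $c\pm v_i$. These points lie in $P$ by Lemma 5(ii), because $\|v_i\|_\lambda^*\le1/2$.

**Lemma 6.** *Given correct SAT answers, the following can be computed in time $\mathrm{poly}(L,T)$ with $\mathrm{poly}(L,\log T)$ queries and failure probability at most $T^{-3}$:*

- *$r$, the schemes $\phi_0,\dots,\phi_r$, and $B$;*
- *a frame at $\lambda$, and $x(\lambda)$ to any accuracy $1/\mathrm{poly}(L,T)$, for a given rational $\lambda$ of polynomial length with $\|\lambda\|_\infty\le T$.*

We can therefore fix $Q=\mathrm{poly}(L,\log T)$ large enough for all the calls below. Write $x_j=x(\lambda_j)$.

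> **Algorithm 1.** The two threads are the *explorer* and the *exploiter*.
>
> **Setup.** Put $\lambda_1=0$ and $z_1=x_1$. The explorer makes a call that computes $B$, a frame $(c,V)$ at $\lambda_1$, and an approximation $\tilde z$ of $z_1$ with the accuracy of Step 5.
>
> **Explorer,** for $j=1,2,\dots$
> 1. Start a segment $I_j$ of consecutive rounds, with $S=0$. In each explorer round, draw $i\in[r]$ and $\sigma\in\{\pm1\}$ uniformly, play $c+\sigma v_i$, and add $\sigma Ye_i$ to $S$. Here $Y$ is the sender's realized payoff.
> 2. End the segment after the first round at which $\|S\|_\infty\ge2\kappa\sqrt{|I_j|}$. The length $|I_j|$ counts the rounds of both threads.
> 3. Put $\Delta_j=2r\eta V^{-\top}S$, $\ \lambda_{j+1}=\lambda_j+\Delta_j$, and $q_j=\lceil\sqrt{|I_j|}\rceil/\lceil\sqrt T\rceil$.
> 4. With probability $q_j$, make a call for a frame at $\lambda_{j+1}$ and wait for it to finish.
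>
> **Exploiter**
>
> 5. When $I_j$ ends, toss an independent coin of bias $q_j$. On tails, let $z_{j+1}=z_j$. On heads, let
> $$z_{j+1}=x_j+\frac{x_{j+1}-x_j}{q_j},$$
> abandon any pending exploiter call, and make a call for $\tilde z$ with $\|\tilde z-z_{j+1}\|_2\le\varepsilon/(48r^2T)$.
> 6. In exploiter rounds when neither thread has a pending call, play $2\tilde z-c$, written as a convex combination of the points $c\pm v_i$.
>
> Computations are cut off at their polynomial time bounds. A thread that has no instruction, or cannot execute it, plays the uninformative scheme.

The points $x_j$ form a low-regret sequence, but computing all of them would cost too many rounds. Step 5 occasionally takes an exaggerated step, which makes $z_j$ an unbiased substitute for $x_j$. Step 6 offsets the explorer's rounds, whose mean is $c$, so that the mean point played is $\tilde z$. Step 2 makes calls rare while little is at stake.

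**Theorem 2.** *With exact receivers and partial feedback, Algorithm 1 is efficient. It commits only to explicit schemes with at most $d$ signals and to samplers with two signals. For every instance and every type sequence,*
$$R^T\le O\!\left(\frac{(n^4+m^2n^2Q)\log^3T}{\sqrt T}\right)=\frac{\mathrm{poly}(L,\log T)}{\sqrt T}.$$

The proofs are in Appendix C.

## 7 Discussion and future works

Whether online persuasion is tractable for the sender depends on how she may describe her commitment and on what she observes. With samplers, exact receivers, and observed actions, the computational barrier disappears.

We have not optimized the polynomial in Theorem 2. Unlike the regret bound of [5], it depends on the bit length of the instance. Theorem 1 also leaves one case open: logit receivers facing a sender who records both their actions and arbitrarily long signals.

## A Proofs omitted from Section 4

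We use three known results.

- **Set sizes [14].** Given an efficiently recognizable set $\Omega$ and a number $K$, a constant-round public-coin protocol accepts if $K\le|\Omega|$ and rejects if $K>e^{\epsilon}|\Omega|$, with exponentially small error. Here $\epsilon$ is any inverse polynomial.
- **Entropy [2, 13].** Comparing the output entropies of circuits, with a gap of one bit, is in $\mathsf{AM}$. By taking independent copies, a lower bound on entropy can be certified up to any inverse polynomial additive error.
- **Label Cover [20].** For every $\delta>0$ there is a $q$ with the following property. Given a bipartite graph with a map $\chi_e:[q]\to[q]$ on each edge, it is NP-hard to distinguish whether some labeling satisfies all edges (YES) or every labeling satisfies at most a $\delta$ fraction (NO). Labels $i,j$ at the ends of $e$ satisfy it if $\chi_e(i)=j$.

### A.1 Proof of Lemma 1

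Generate $(\theta,s)$ from polynomially many fair coins. This changes its law by an exponentially small total variation distance. The posteriors change by at most four times that distance in average $\ell_1$ norm, so the change in $\bar\psi$ is negligible.

Let $K_\theta(s)$ count the coin strings that produce $(\theta,s)$, and let $K(s)=\sum_\theta K_\theta(s)$. The posterior is $\xi_\theta=K_\theta(s)/K(s)$. Also, $\mathbb E\ln K(s)$ equals a known constant minus the entropy of $s$. Fix a small inverse polynomial $\epsilon'$.

The prover announces an approximation $h$ of $\mathbb E\ln K(s)$ and certifies that $\mathbb E\ln K(s)\le h+\epsilon'$. The verifier draws polynomially many samples $(\theta_i,s_i)$. For every $i$ and $\theta$, the prover announces $\hat K_\theta(s_i)$ and certifies that $\hat K_\theta(s_i)\le e^{\epsilon'}K_\theta(s_i)$.

Put $\hat K=\sum_\theta\hat K_\theta$. The verifier rejects unless the average of $\ln\hat K(s_i)$ is at least $h-2\epsilon'$. Otherwise it outputs the average of $\psi(\theta_i,s_i,\hat\xi^i)$, where $\hat\xi^i_\theta=\hat K_\theta(s_i)/\hat K(s_i)$.

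By Hoeffding's inequality, with high probability the sample averages of $\ln K$ and of the true $\psi$ are within $\epsilon'$ of their expectations. An honest prover then passes.

Suppose that a prover passes and that the certified inequalities hold. The numbers
$$E_i=\epsilon'+\ln K(s_i)-\ln\hat K(s_i)$$
are nonnegative and have average at most $5\epsilon'$. Since $\hat\xi^i\le e^{E_i}\xi^i$ coordinatewise, $\|\hat\xi^i-\xi^i\|_1\le2E_i$. The average posterior error is thus at most $10\epsilon'$. The Lipschitz bound gives the claim when $\epsilon'$ is small enough. ∎

### A.2 Proof of Theorem 1

**Reduction.** Put $\delta=(1-\alpha)/10$ and take a sufficiently large Label Cover instance. The states are $\theta_0$ and the pairs $(v,i)$ of a vertex and a label. State $\theta_0$ has prior $1-\delta$, and each other state has prior $2\gamma$, where $\gamma=\delta/(2(d-1))$.

The actions are the triples $(i,j,o)\in[q]^2\times\{0,1\}$, and the sender's payoff is $o$. There is a type for each edge $e=(v,v')$. Its payoff for $(i,j,o)$ is
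$$\mathbb I\{\theta=(v,i)\}+\mathbb I\{\theta=(v',j)\}-\gamma o$$
if $o=\mathbb I\{\chi_e(i)=j\}$, and $-1$ otherwise. We compute with these payoffs; the instance itself uses their images under $u\mapsto(u+1)/2$.

Let $\mathrm{gap}_e(\xi)$ be the best expected payoff among actions with $o=1$, minus the best among those with $o=0$. Let $f(\xi)$ be the average over $e$ of $2+2\,\mathrm{gap}_e(\xi)/\gamma$, with each term clipped to $[0,1]$. This function is $O(1/\gamma)$-Lipschitz. Write $f(\phi)$ for its expectation over the posteriors of $\phi$.

For large $L$ we have $me^{-\beta\gamma/4}\le\delta$. So, in both settings, $\phi$ earns at most $f(\phi)+\delta$ against a uniformly random type.

**Completeness.** Given a satisfying labeling, send one signal exactly in $\theta_0$ and in the states $(v,\text{label of }v)$. This signal has probability at least $1-\delta$. Its posterior puts a common mass $h\ge2\gamma$ on every chosen label. Hence each edge has $\mathrm{gap}_e\ge(2h-\gamma)-h\ge\gamma$. In both settings the scheme earns at least $1-2\delta$ against every type.

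**Soundness.** Given $\xi$, assign each vertex a label of largest posterior mass. If this labeling violates $e$, then $\mathrm{gap}_e(\xi)\le-\gamma$. So in a NO instance, $f(\xi)\le\delta$ for every $\xi$.

**The protocol.** Suppose that an efficient no-$\alpha$-regret algorithm exists. Choose a polynomial $T$ with $R^T\le\alpha+\delta$, and run the algorithm on independent uniform types.

In a YES instance its expected average payoff is at least $7\delta$. Since $\phi^t$ is independent of $k^t$, the expected average of $f(\phi^t)$ is at least $6\delta$. So with probability at least $3\delta$, some $t$ has $f(\phi^t)>3\delta$. In a NO instance, $f(\phi^t)\le\delta$ always.

The verifier publicly draws the types and the algorithm's coins, and obtains $\phi^1,\dots,\phi^T$ as described below. It estimates every $f(\phi^t)$ by Lemma 1, in parallel, and accepts if all the estimates are at most $2\delta$.

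In setting (a), the verifier simulates the run itself, because the feedback does not depend on any action.

In setting (b), an observation has only $M=\mathrm{poly}(L)$ possible values. Order these values. Given the sampler and the type, each cumulative probability of the observation is an expectation covered by Lemma 1. The verifier draws uniform thresholds $y_1,\dots,y_T\in[0,1]$, with polynomially many bits. In the *true run*, the observation in round $t$ is the first value whose cumulative probability reaches $y_t$.

The prover announces all the observations, which determine the samplers. The verifier estimates all their cumulative probabilities to accuracy $\epsilon$. It rejects unless every announcement agrees with the corresponding threshold and estimates.

Except with probability $O(\epsilon MT)$, no threshold in the true run is within $\epsilon$ of a cumulative probability, and no estimation protocol fails. In that event an honest prover passes. A false transcript is rejected at its first false observation, because the sampler in that round is still the true one.

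For small enough $\epsilon$, NO instances are accepted with probability at least $1-\delta$. YES instances are accepted with probability at most $1-2\delta$, whatever the prover does. The protocol has constantly many rounds and a constant gap, so $\mathsf{coNP}\subseteq\mathsf{AM}$. ∎

## B Proofs omitted from Section 5

Fix a type $k$ and let $a_0=b^k(\mu)$. Say that $a\ne a_0$ *beats* $a_0$ at $y\in\mathbb R^\Theta_{\ge0}$ if the pair
$$\big(y\cdot(u^k(a)-u^k(a_0)),\ \ y\cdot(u^{\mathsf s}(a)-u^{\mathsf s}(a_0))\big)$$
is lexicographically positive, or if it is zero and $a$ has the smaller index. This property is preserved by sums and by positive scaling. Moreover, $b^k(\xi)\neq a_0$ exactly when some action beats $a_0$ at $\xi$.

**Proof of Lemma 2.** Fix $a\ne a_0$, and sum the vectors $(\mu_\theta\phi_\theta(s))_\theta$ over the signals that type $k$ answers with $a$. If the sum $y$ is nonzero, then $y\le\mu$ and $a$ beats $a_0$ at $y$. Thus $a$ is played with probability $\|y\|_1\le\pi_k$. It follows that every scheme earns within $m\pi_k$ of $\mu\cdot u^{\mathsf s}(a_0)$. ∎

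**Proof of Lemma 3.** The influence $\pi_k$ is the supremum of $\|y\|_1$ over the vectors $0\le y\le\mu$ at which some action beats $a_0$. This set is a union of at most $3m$ linear systems, each with at most one strict inequality.

Linear programming tests each system for feasibility. For a feasible system, average a feasible point with an optimum of the closed relaxation. The result is feasible and attains at least half of the supremum. This decides whether $\pi_k>0$, and if so gives a feasible $y$ with $p_k:=\|y\|_1\ge\pi_k/2$.

Every $\xi$ on the segment from $\mu$ to $y/p_k$ satisfies $p_k\xi\le\mu$. Consider all payoff differences between two actions, for the sender and for every type, that do not vanish identically on the segment. Mark their zeros and the two endpoints. Every response $b^j$ is constant between consecutive marks.

Since $b^k$ differs at the endpoints, there is a mark $\xi^k$ at which $b^k$ differs from its value on an adjacent open interval. Let $\zeta^k$ be the midpoint of that interval. This proves (i).

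By continuity, $b^j(\zeta^k)$ also maximizes the payoff of type $j$ at $\xi^k$. The tie-breaking rule therefore gives
$$b^j(\xi^k)\succeq_{\xi^k}b^j(\zeta^k)$$
for all $j$, strictly for $j=k$. The order $\succ_{\xi^k}$ is the same for all types. So $D_k=\{a:b^k(\xi^k)\succ_{\xi^k}a\}$ satisfies (ii). ∎

**Proof of Lemma 4.** Condition on the history at the start of a query. The increments of each counter are independent and lie in $[-1,1]$.

If $F$ is satisfiable, Lemma 3(i) shows that the probes for $F$ and for "true" have the same outcome distribution. The increments of $U'$ then have mean zero. By Lemma 3(ii), the increment of $U$ in round $t$ has mean at least
$$\frac12\cdot\frac13\cdot\frac{p_{k^t}}n\ge\frac{\pi_{k^t}}{12n},$$
where we put $p_k=0$ if $\pi_k=0$. If $F$ is unsatisfiable, the counters exchange roles.

By Hoeffding's inequality, a counter deviates from its mean by more than $\kappa\sqrt\ell$ after $\ell$ rounds with probability at most $2e^{-\kappa^2/2}\le2T^{-8}$. Take a union bound over the counters, the lengths, and the $O(T)$ queries.

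In the remaining event, the counter with mean zero never ends a query, so all answers are correct. If a query reaches its $\ell$-th round, the mean of the other counter after $\ell-1$ rounds is at most $2\kappa\sqrt\ell$. Hence the stake of the first $\ell$ rounds is at most
$$2m(24n\kappa\sqrt\ell+1)\le50mn\kappa\sqrt\ell.$$
Summing over at most $Q$ queries and applying Cauchy–Schwarz completes the proof. ∎

## C Proofs omitted from Section 6

### C.1 The potential and its evaluation

**Proof of Lemma 5.** Bubeck and Eldan [8] prove that $\Phi$ is self-concordant and that its Fenchel dual is a self-concordant barrier for $P$. The standard comparison of Hessians of a self-concordant function gives the first claim of (i). Integrating it once and twice gives the other two. Part (ii) is the containment of the Dikin ellipsoid in $P$.

For (iii), fix a unit vector $w$. Let $\varsigma$ be the standard deviation of $\langle w,x\rangle$ under the tilted density. By Chebyshev's inequality, the slab
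$$E=\{x\in P:|\langle w,x-x(\lambda)\rangle|\le2\varsigma\}$$
has probability at least $3/4$. Choose $y\in P$ with $|\langle w,y-x(\lambda)\rangle|\ge1/(2r)$, and put $\tau=1/(6rT)$.

The set $(1-\tau)E+\tau y\subseteq P$ has probability at least $\frac34(1-\tau)^re^{-2\tau rT}\ge\frac38$. It therefore meets $E$. This forces $\tau/(2r)\le4\varsigma$, which proves (iii).

For (iv), restrict the integral defining $\Phi$ to $(1-\tau)y+\tau P$, with $\tau=1/(1+2\|\lambda\|_1)$. This set has volume $\tau^r\mathrm{vol}(P)$, and on it $\langle\lambda,x\rangle\ge\langle\lambda,y\rangle-1$. ∎

**Proof of Lemma 6.** The vector $\nu(\phi)$ is computable in polynomial time for $\phi\in\mathcal W$. Binary search and witness search therefore find $r$ and a maximizer of the determinant with $\mathrm{poly}(L)$ queries.

To approximate $x(\lambda)$ and $\Sigma(\lambda)$, it suffices to approximate, to inverse polynomial relative error, the integrals
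$$\int_P\psi(x)e^{\langle\lambda,x\rangle}dx,\qquad\psi\in\{1,\ x_i+2,\ (x_i+2)(x_j+2)\}.$$
The integrands have polynomially Lipschitz logarithms, and $P\subseteq[-1,1]^r$ contains a ball of radius $1/(2r)$. So each integral can be replaced by a sum over a grid whose points have polynomial bit length.

Scale and round the summands to integers $W(x)$ with $\mathrm{poly}(L,T)$ bits. The sum is then the size of the set
$$\{(x,i):x\text{ is a grid point in }P,\ 1\le i\le W(x)\},$$
whose membership problem is in $\mathsf{NP}$. Stockmeyer's hashing algorithm [21] approximates the size of such a set to inverse polynomial relative error. It runs in randomized polynomial time, has exponentially small failure probability, and makes its SAT queries nonadaptively.

We reduce the number of queries by the standard census argument [15]. Fix the random choices, and list the $\mathrm{poly}(L,T)$ formulas. Binary search finds how many are satisfiable with $O(\log T)$ queries. Given this number, each output bit needs one more query: are there witnesses for that many formulas such that the resulting answers make this bit equal to one? Each entry of the output needs only $O(\log T)$ bits.

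By Lemma 5(iii), inverse polynomial accuracy suffices for a frame. Take $c\approx x(\lambda)$ and $V\approx\Sigma(\lambda)^{1/2}/3$, with $O(\log T)$ bits per entry. The lotteries for $c\pm v_i$ then have length $\mathrm{poly}(L,\log T)$, and witness search finds them. ∎

### C.2 Stability of Algorithm 1

Say that the explorer *fails* when one of the following occurs:

- one of its calls returns a wrong output;
- $\|\lambda_{j+1}\|_\infty>T$;
- it is about to start segment $j$ with a frame computed at $\lambda_{j_0}$, and $\sum_{j_0\le i<j}q_i>2\kappa$.

Let $I_1,\dots,I_J$ be the segments that start before the first failure. If the horizon cuts off $I_J$, define $\Delta_J$ and $q_J$ by the formulas of Step 3. Call a segment *complete* if it ends by Step 2.

**Lemma 7.** *For all $j\le J$, we have $\|\Delta_j\|_{\lambda_j}\le\varepsilon q_j$ and $z_j\in P$. Moreover, there is an event $\mathcal G$ of probability $1-O(1/T)$ on which:*

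*(i) the explorer never fails, all calls that finish are correct, and the conclusion of Lemma 4 holds;*

*(ii) every complete segment satisfies $N(I_j)\ge\sqrt{|I_j|}$;*

*(iii) Step 6 can always be executed.*

**Proof.** We argue by induction on $j$. Let the current frame be at $\lambda_{j_0}$. By Lemma 5(i), the norms at $\lambda_{j_0}$ and $\lambda_j$ agree within a factor $1/(1-2\kappa\varepsilon)\le2$. The stopping rule gives $\|S\|_\infty\le3\kappa\sqrt{|I_j|}$. Hence
$$\|\Delta_j\|_{\lambda_j}\le8\|V^\top\Delta_j\|_2=16r\eta\|S\|_2\le48r^{3/2}\kappa\eta\sqrt{|I_j|}\le\varepsilon q_j.$$
It follows that
$$\|x_{j+1}-x_j\|^*_{\lambda_j}\le2\varepsilon q_j.\tag{2}$$
By Lemma 5(ii), the extrapolated point of Step 5 lies in $P$.

*(i)* Lemmas 4 and 6 handle the calls.

Since $(1-q)e^q\le1$, the indicator that a thread has made no call since a given segment, multiplied by $\exp(\sum q_i)$, is a supermartingale. So a run with no call and with $\sum q_i>2\kappa$ has probability at most $e^{-2\kappa}$ for each starting segment. We exclude such runs for both threads.

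Next, view $\lambda$ as accumulating one increment in each round of a segment. This increment is $2r\eta V^{-\top}\sigma Ye_i$ in explorer rounds and zero otherwise. The increment of $S$ has conditional mean $V^\top g_t/(2r)$. Before the first failure, therefore,
$$\mathbb E[\text{increment of }\lambda\text{ in round }t\mid\text{past}]=\eta g_t.\tag{3}$$
By Lemma 5(iii), each coordinate of the increment is at most $384r^3\eta T$ in absolute value. Azuma's inequality and a union bound show that, with probability $1-O(1/T)$, every coordinate stays within
$$384r^3\eta T\cdot\kappa\sqrt T<T/2$$
of its drift. The drift is at most $\eta T\le T/2$ in absolute value, so $\|\lambda\|_\infty\le T$ throughout.

*(ii)* By (1), each coordinate of the increment of $S$ has mean at most $N(\{t\})$ in absolute value. By Hoeffding's inequality and a union bound, every coordinate of $S$ stays within $\kappa\sqrt\ell$ of its mean after $\ell$ rounds of any segment. When Step 2 ends a segment, some coordinate therefore has mean at least $\kappa\sqrt{|I_j|}$ in absolute value. This gives (ii).

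*(iii)* Let $j_1$ be the last segment whose exploiter coin came up heads, or $j_1=1$ if there is none. The $q_i$ with $\min\{j_0,j_1\}\le i<j$ sum to at most $3\kappa$. All the norms in this range thus agree within a factor of two.

In the dual norm at $\lambda_{j_0}$, inequality (2) and Lemma 5(iii) give
$$\|\tilde z-c\|\le\|\tilde z-z_j\|+\|z_j-x_{j_1}\|+\|x_{j_1}-x_{j_0}\|+\|x_{j_0}-c\|\le\varepsilon+4\varepsilon+12\kappa\varepsilon+\varepsilon\le18\kappa\varepsilon.$$
So $2\tilde z-c=c+Vw$, where
$$\|w\|_1\le2\sqrt r\,\|V^{-1}(\tilde z-c)\|_2\le144\sqrt r\,\kappa\varepsilon\le1.$$
This expresses $2\tilde z-c$ as a convex combination of the points $c\pm v_i$. ∎

### C.3 The cost of the calls

Let $\ell(t)$ be the largest $\ell\le T-t$ such that $N((t,t+\ell'])\le\Gamma\sqrt{\ell'}$ for all $\ell'\le\ell$. This quantity depends only on the type sequence. On $\mathcal G$, a call started just after round $t$ lasts at most $\ell(t)$ rounds and has stake at most $\Gamma\sqrt{\ell(t)}$.

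The next lemma shows that the adversary cannot place too many segment endings just before periods in which calls are expensive.

**Lemma 8.** *Let $I_j\subseteq[T]$ be disjoint intervals with last rounds $t_j$, and suppose that $N(I_j)\ge\sqrt{|I_j|}$ for all $j$. Then*
$$\sum_j\sqrt{|I_j|\,\ell(t_j)}=O(\Gamma T\log T).$$

**Proof.** The intervals with $\ell(t_j)\le|I_j|$ contribute at most $T$. Group the others by the power of two $h$ for which $h\le\ell(t_j)<2h$. For each group, split the horizon into at most $2T/h$ windows of length $h$.

Consider the intervals of the group that end in one window, and let $I_i$ be the first. The others lie in $(t_i,t_i+h]$. This range has stake at most $\Gamma\sqrt h$, because $\ell(t_i)\ge h$. Also $|I_i|<2h$. So the values $\sqrt{|I_j|}$ of these intervals sum to at most $(\Gamma+2)\sqrt h$.

Each window therefore contributes $O(\Gamma h)$, and each of the $O(\log T)$ groups contributes $O(\Gamma T)$. ∎

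### C.4 Proof of Theorem 2

Efficiency follows from Lemmas 3 and 6. Each $\lambda_j$ is a sum of at most $T$ rational vectors of polynomial length, so it has polynomial length too. If $r=0$, the only loss is that of the setup call, which Lemma 4 bounds. Assume $r\ge1$.

Let $x^\star\in P$ represent a best scheme in hindsight. Let $\mathcal S=I_1\cup\dots\cup I_J$, and let $j(t)$ be the index of the segment containing $t$.

**The ideal sequence.** Apply Lemma 5(iv) at $\lambda_{J+1}=\sum_{j\le J}\Delta_j$, and telescope the last inequality of Lemma 5(i). This gives
$$\sum_{j\le J}\langle\Delta_j,x^\star-x_j\rangle\le1+r\ln(1+2\|\lambda_{J+1}\|_1)+\varepsilon^2\sum_{j\le J}q_j^2=O(r\log T).$$
Here we used $\sum_jq_j^2\le4$. We also used $\|\lambda_{J+1}\|_1\le\mathrm{poly}(T)$, which follows from $\|\lambda_J\|_\infty\le T$, Lemma 7, and Lemma 5(iii).

Both the event $t\in\mathcal S$ and the point $x_{j(t)}$ are determined before round $t$. Taking expectations and using (3),
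$$\mathbb E\sum_{t\in\mathcal S}\langle g_t,x^\star-x_{j(t)}\rangle\le O\!\left(\frac{r\log T}\eta\right)=O(n^4\sqrt T\log^3T).\tag{4}$$

**The lazy sequence.** The explorer never uses anything that the exploiter observes or computes, and the types are fixed in advance. Condition on the assignment of rounds and on the explorer's entire history. The segments, the $x_j$, and the $q_j$ are then fixed, while the coins of Step 5 remain independent with biases $q_j$.

By induction, $z_j$ has conditional mean $x_j$, because
$$(1-q_j)x_j+q_j\Big(x_j+\frac{x_{j+1}-x_j}{q_j}\Big)=x_{j+1}.$$
So (4) also holds with $z_{j(t)}$ in place of $x_{j(t)}$.

**The actual sequence.** Let $\mathcal B$ be the set of rounds that begin with a call pending. Let $\rho_t$ be the regret in round $t$, in conditional expectation given the past.

On $\mathcal G$, every round $t\notin\mathcal B$ belongs to $\mathcal S$. The mean point played in it is $\frac12c+\frac12(2\tilde z-c)=\tilde z$, so $\rho_t\le\langle g_t,x^\star-z_{j(t)}\rangle+1/T$. For rounds in $\mathcal B$, we use Lemma 2 and (1). Thus, on $\mathcal G$,
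$$\sum_t\rho_t\le\sum_{t\in\mathcal S}\langle g_t,x^\star-z_{j(t)}\rangle+2N(\mathcal B)+1.$$
Both sums are always at most $T$ in absolute value, and $\mathcal G$ fails with probability $O(1/T)$. Hence
$$TR^T\le O(n^4\sqrt T\log^3T)+2\,\mathbb E[N(\mathcal B)\mathbb I_{\mathcal G}].\tag{5}$$

**The calls.** On $\mathcal G$, the setup call has stake at most $\Gamma\sqrt T$. After a complete segment $I_j$, each thread starts a call with conditional probability $q_j\le2\sqrt{|I_j|/T}$. Therefore
$$\mathbb E[N(\mathcal B)\mathbb I_{\mathcal G}]\le\Gamma\sqrt T+\frac{4\Gamma}{\sqrt T}\,\mathbb E\sum_{j\le J\text{ complete}}\sqrt{|I_j|\,\ell(t_j)}.$$
On $\mathcal G$ the sum is $O(\Gamma T\log T)$, by Lemmas 7(ii) and 8. It is always at most $T^{3/2}$. The right-hand side is thus
$$O(\Gamma^2\sqrt T\log T)=O(m^2n^2Q\sqrt T\log^3T).$$
Substituting this in (5) proves the theorem. ∎
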